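\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\cH}{\mathcal H}

\title{Minimum Cost Interconnections for Structural Controllability: Exact Selection with Few Channels and the Limit of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the cheapest way of interconnecting linear time invariant subsystems so that the composite system is structurally controllable. The subsystems and the input matrix are arbitrary. The cost of an interconnection is the sum of a sending cost, a receiving cost and a transmission cost between the two subsystems; an infinite cost forbids it. Our main result is an exact polynomial time algorithm for the case where the transmission costs are given by a fixed number of shared channels. The setting of Moothedath, Chaporkar and Belur, with structurally identical subsystems, unit costs and unconstrained neighbours, is a special case with one channel. For unit costs and unconstrained neighbours, we extend their formula for the optimum to arbitrary subsystems. For unit costs and arbitrary neighbour sets, we improve the known approximation ratio from $2$ to $3/2$. For arbitrary transmission costs, we prove that the known ratio $2$ is the best possible constant unless $\mathrm{P}=\mathrm{NP}$, even for identical scalar subsystems and one input.
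\end{abstract}

\section{Introduction}
Many large dynamical networks are assembled from \emph{subsystems}, only a few of which receive an input. The others are steered through \emph{interconnections}, which pass a state of one subsystem to a state of another. The numerical parameters are rarely known exactly, so controllability is usually judged from the zero/non-zero pattern of the matrices \cite{Lin}. The designer then looks for a cheap set of interconnections that makes this pattern controllable.

Moothedath, Chaporkar and Belur \cite{MCB} solved this problem when the subsystems have the same pattern, all interconnections are permitted and all cost the same. With arbitrary neighbour constraints the problem is NP-hard \cite{MCJ}. In this paper we relax all three assumptions together and still obtain an exact algorithm, provided that communication takes place over a fixed number of channels. We also determine the best constant approximation ratio when that number is unrestricted.

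\subsection{Problem Formulation}
Consider $k\ge2$ subsystems $S_1,\dots,S_k$ with structured state matrices $\bar A_i\in\{0,\star\}^{n_i\times n_i}$, and a structured input matrix $\bar B\in\{0,\star\}^{n\times m}$, where $n=\sum_i n_i$. Let $X_i$ be the set of states of $S_i$, let $X=\bigcup_iX_i$, and let $U$ be the set of inputs. An input may act on several subsystems.

An \emph{interconnection} is an ordered pair $(x,y)$ of states of different subsystems, and $E_I$ denotes the set of all of them. For $F\subseteq E_I$, let $\bar A_F$ be obtained from $\mathrm{diag}(\bar A_1,\dots,\bar A_k)$ by placing a $\star$ in row $y$ and column $x$ for each $(x,y)\in F$.

\begin{defn}
The pair $(\bar A_F,\bar B)$ is structurally controllable if real values can be given to its $\star$ entries so that $\dot x=Ax+Bu$ is controllable.
\end{defn}

For $x\in X_i$ and $y\in X_j$ with $i\ne j$, the cost of $(x,y)$ is
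\begin{equation}\label{eq:cost}
c(x,y)=a(x)+\gamma_{ij}+b(y).
\end{equation}
The three terms are the \emph{sending}, \emph{transmission} and \emph{receiving} costs. All cost data are non-negative rationals or $\infty$. A set $F$ is \emph{feasible} if its total cost $c(F)$ is finite and $(\bar A_F,\bar B)$ is structurally controllable. We assume throughout that a feasible set exists.

\begin{prob}\label{prob}
Find a feasible set $F\subseteq E_I$ of minimum cost. We denote this cost by $c^\star$.
\end{prob}

\begin{defn}
The transmission costs are given by $r$ channels if the data include costs $\sigma_{i\ell}$ and $\rho_{\ell j}$ such that
\begin{equation}\label{eq:chan}
\gamma_{ij}=\min_{1\le\ell\le r}(\sigma_{i\ell}+\rho_{\ell j})\quad\text{for all } i\ne j.
\end{equation}
\end{defn}
Thus $S_i$ pays $\sigma_{i\ell}$ for each signal it writes to channel $\ell$, and $S_j$ pays $\rho_{\ell j}$ for each signal it reads from it. Every $\gamma$ can be written in this way with $r=k$, using one channel per sender. The case $c\equiv1$ has $r=1$.

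\subsection{Related Work, Motivation and Contributions}
\subsubsection*{Numerical Framework}
Controllability tests for composite systems with known parameters are classical; see \cite{DW}. Sparse design is hard in that setting: even choosing the fewest states to actuate is NP-hard \cite{Ols}.

\subsubsection*{Structured Framework}
For structurally identical subsystems, one input and $c\equiv1$, the main theorem of \cite{MCB} states that $c^\star=q+\beta_{\mathcal I}$. Here $q$ counts inaccessible source components and $\beta_{\mathcal I}$ is read from a minimum cost matching. That paper also gives an $O(n^3)$ algorithm and outlines the multi-input case.

According to \cite{MCJ}, a polynomial algorithm is also known for heterogeneous subsystems with $c\equiv1$; see \cite{MCB2}. We have not consulted the text of \cite{MCB2}, and we do not claim polynomial solvability of that case as new. Unit cost edge addition with no subsystem structure is solved in \cite{CPPP,ZZ0}.

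Moothedath, Chaporkar and Joshi \cite{MCJ} treat prescribed neighbour sets, that is, $a=b=0$ and $\gamma_{ij}\in\{1,\infty\}$. They prove NP-hardness and give a $2$-approximation, which they extend to weights. Zhang and Zhou \cite[Theorem 2]{ZZ} give a polynomial $2$-approximation for arbitrary non-negative link costs, which covers Problem~\ref{prob}. We know of no better ratio for either problem.

Several of our tools come from earlier work. Auxiliary matching nodes for source components are used in \cite{MCB}; see also \cite{PKA}. Merging cycles by exchanging edges goes back to \cite{GG}. The channel model is close to the tunnel model used for the travelling salesman problem in \cite{Bar}. Our hardness proof combines the covering gadget of \cite{LY,Fei} with a recursive composition in the spirit of \cite{HK}. Related hardness results for submodular maximization over walks and perfect matchings appear in \cite{CRSVZ}.

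\subsubsection*{Motivation}
In practice some states are expensive or impossible to measure, and others are expensive or impossible to drive. Moreover, a large population of agents often shares a few buses or radio bands. Equations \eqref{eq:cost} and \eqref{eq:chan} describe this situation with small $r$ and large $k$.

The contributions are as follows.

\noindent$\bullet$ For every fixed $r$, we solve Problem~\ref{prob} exactly in polynomial time when the transmission costs are given by $r$ channels. The subsystems, their number, the inputs and the costs $a,b$ are arbitrary (Theorem~\ref{th:main}).

\noindent$\bullet$ For $c\equiv1$ and arbitrary subsystems, we show that $c^\star=q+\max\{\beta_0,\dots,\beta_k\}$ for explicit matching indices $\beta_i$. Three matching computations give an optimal set (Theorem~\ref{th:formula}).

\noindent$\bullet$ For unit costs and arbitrary neighbour sets, we give a $3/2$-approximation. It is exact when the neighbour digraph is acyclic (Theorem~\ref{th:approx}).

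\noindent$\bullet$ For arbitrary transmission costs, we show that achieving any constant ratio below $2$ is NP-hard (Theorem~\ref{th:hard}).

Section~\ref{sec:prelim} collects the graph theoretic background, and Section~\ref{sec:res} contains the algorithms and proofs. Section~\ref{sec:ex} gives examples and special cases, and Section~\ref{sec:con} concludes.

\section{Review of Graph Theoretic Results}\label{sec:prelim}
Let $\D=(X\cup U,E)$ be the digraph of the system without interconnections. It has an edge $(v,y)$, with \emph{tail} $v$ and \emph{head} $y$, for every $\star$ in row $y$ and column $v$ of $[\bar A_\emptyset\ \bar B]$. Edges of $E$ cost nothing. We write $\D+F$ for $\D$ with the edges of $F$ added. A vertex is \emph{accessible} if it can be reached from an input.

A \emph{matching} is a set of edges with distinct tails and distinct heads. Equivalently, it is a matching in the bipartite graph with tails on one side and heads on the other. A matching $M\subseteq E\cup E_I$ is \emph{perfect} if every state is a head.

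The \emph{components} of a perfect matching are cycles and \emph{stems}, a stem being a path that starts at an input. A cycle is \emph{mixed} if it contains an interconnection. A mixed cycle enters and leaves, by interconnections, every subsystem that it meets.

\begin{prop}[\cite{Lin,SP}]\label{prop:lin}
The pair $(\bar A_F,\bar B)$ is structurally controllable if and only if all states are accessible in $\D+F$ and $E\cup F$ contains a perfect matching.
\end{prop}

Let $\N$ be the family of strongly connected components of $\D$ that consist of states and are entered by no edge of $E$ from outside. Put $q=|\N|$. Every state is reachable in $\D$ from an input or from a member of $\N$ in its own subsystem. So all states are accessible as soon as each member of $\N$ contains an accessible state.

For an edge set $F$, let $\N(F)$ consist of the members of $\N$ that contain no head of an interconnection of $F$. For $N\in\N$, let $\mu(N)$ be the least cost of an interconnection with head in $N$. It is finite because a feasible set exists.

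\begin{prop}\label{prop:alg}
(a) In a bipartite graph with $v$ vertices and $e$ edges, a maximum matching can be found in time $O(\sqrt v\,(v+e))$ \cite{HopK}. The same holds for a maximum weight matching with weights in $\{0,1,2\}$ \cite{KLST}.

(b) A feasible minimum cost flow problem with finite integer capacities and integer demands has an integer optimum, which can be found in strongly polynomial time \cite{Tar}.
\end{prop}

The hardness proof uses the following standard consequence of the PCP theorem and parallel repetition.

\begin{prop}[\cite{ALMSS,Raz}]\label{prop:lc}
For every $\eta>0$ there is a finite alphabet $\Sigma$ for which the following task is NP-hard. The input is a bipartite graph with sides $V_1,V_2$, edge set $L$ and no isolated vertex, and a map $\psi_e:\Sigma\to\Sigma$ for each $e\in L$. An assignment $f:V_1\cup V_2\to\Sigma$ satisfies $e=(v_1,v_2)$ if $\psi_e(f(v_1))=f(v_2)$. One must distinguish yes-instances, where some assignment satisfies all edges, from no-instances, where every assignment satisfies at most $\eta|L|$ edges.
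\end{prop}

\section{Algorithms and Results}\label{sec:res}
We begin with a lower bound on $c^\star$ and a way to compute it. For a perfect matching $M$, define
\[
\Phi(M)=c(M)+\sum_{N\in\N(M)}\mu(N).
\]

\begin{lem}\label{lem:lb}
If $F$ is feasible and $M\subseteq E\cup F$ is a perfect matching, then $\Phi(M)\le c(F)$.
\end{lem}
\begin{proof}
Each $N\in\N(M)$ is accessible in $\D+F$, so it contains the head of an edge of $F\setminus M$. These edges are distinct for distinct $N$.
\end{proof}

\begin{lem}\label{lem:flow}
Let $c'$ be any cost of the form \eqref{eq:cost}, let $\pi:\N\to\mathbb Q_{\ge0}$, and let $M_0\subseteq E_I$ be a matching. One minimum cost flow computation on $O(n+m)$ nodes finds a perfect matching $M\supseteq M_0$ minimizing
\begin{equation}\label{eq:flow}
c'(M\setminus M_0)+\sum_{N\in\N(M)}\pi(N),
\end{equation}
or shows that there is none of finite value.
\end{lem}
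\begin{proof}
Let $a',\gamma',b'$ be the terms of $c'$. Create a node $v^{\rm out}$ for each vertex that is not a tail of $M_0$, fed from a common source by an arc of cost zero. Create a node $y^{\rm in}$ of demand one for each state that is not a head of $M_0$. Create also nodes $p_1,\dots,p_k$, and a node $z_N$ for each $N\in\N(M_0)$. Add the following arcs whenever their ends exist and their cost is finite:
\begin{itemize}
\item $v^{\rm out}\to y^{\rm in}$ of cost $0$, for $(v,y)\in E$;
\item $x^{\rm out}\to p_j$ of cost $a'(x)+\gamma'_{ij}$, for $x\in X_i$ and $i\ne j$;
\item $p_j\to y^{\rm in}$ of cost $b'(y)$, for $y\in X_j$;
\item $p_j\to z_N$ of cost $-\pi(N)$, for $N\subseteq X_j$;
\item $z_N\to y^{\rm in}$ of cost $b'(y)$, for $y\in N$.
\end{itemize}
All capacities are one, and the network is acyclic.

An integer flow splits into unit paths, each joining a tail to a head. These pairs extend $M_0$ to a perfect matching $M$. The flow costs $c'(M\setminus M_0)$ minus the sum of $\pi(N)$ over the nodes $z_N$ it uses, and every such $N$ lies in $\N(M_0)\setminus\N(M)$. Conversely, each $M$ of finite value gives a flow that uses $z_N$ for all $N\in\N(M_0)\setminus\N(M)$. Hence the two minima differ by the constant $\sum_{N\in\N(M_0)}\pi(N)$, and an optimal flow gives an optimal $M$.
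\end{proof}

The bound of Lemma~\ref{lem:lb} can be strict, because a mixed cycle may enter members of $\N$ without being accessible. Each of the next three subsections deals with such cycles in a different way.

\subsection{A Fixed Number of Channels}
Assume \eqref{eq:chan}. We show that the matching bound becomes exact once at most $8r$ suitable interconnections are fixed.

For $x\in X_i$ and $y\in X_j$, put $a_\ell(x)=a(x)+\sigma_{i\ell}$ and $b_\ell(y)=\rho_{\ell j}+b(y)$. In this subsection each interconnection carries a channel $\ell$ as its \emph{label} and is charged $a_\ell(x)+b_\ell(y)$. This is at least $c(x,y)$, with equality for the best label.

A \emph{plan} is a pair $(M,Z)$, where $M\subseteq E\cup E_I$ is a matching, $Z\subseteq E_I$, and all interconnections are labelled and have finite charge. Its cost is the total charge of $M$ plus that of $Z$.

The \emph{hub digraph} $\cH(M,Z)$ is obtained from $\D+Z$ as follows. Add a \emph{hub} $o_\ell$ for each channel $\ell$ used by $M$. For each interconnection $(x,y)\in M$ with label $\ell$, add the edges $(x,o_\ell)$ and $(o_\ell,y)$. The plan is \emph{complete} if $M$ is perfect and all states are accessible in $\cH(M,Z)$.

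A hub lets every tail on a channel reach every head on that channel. The next lemma shows that this does not change the optimum.

\begin{lem}\label{lem:merge}
The least cost of a complete plan is $c^\star$. A complete plan can be converted in polynomial time into a feasible set of no larger cost.
\end{lem}
\begin{proof}
Let $F$ be feasible and let $M\subseteq E\cup F$ be a perfect matching. With best labels, $(M,F\setminus M)$ is a complete plan of cost $c(F)$.

Conversely, let $(M,Z)$ be complete. Suppose that a cycle $C$ and another component $C'$ of $M$ use a common channel $\ell$, on edges $(x,y)\in C$ and $(x',y')\in C'$. One of the following cases applies.

(a) Both $(x,y')$ and $(x',y)$ are interconnections. Use them, with label $\ell$, in place of $(x,y)$ and $(x',y')$.

(b) The states $x$ and $y'$ lie in the same $X_j$. Then $C$ has an interconnection $(v,w)$ entering $X_j$. Replace $(v,w)$ and $(x',y')$ by $(v,y')$ and $(x',w)$, keeping each label with its tail.

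(c) The states $x'$ and $y$ lie in the same $X_j$. Then $C$ has an interconnection $(v,w)$ leaving $X_j$. Replace $(v,w)$ and $(x',y')$ by $(v,y')$ and $(x',w)$, keeping each label with its head.

In each case the new edges are interconnections, and the total charge consists of the same terms as before. The cycle $C$ is spliced into $C'$, and the merged component uses exactly the channels of $C$ and $C'$. Repeat until no such pair remains. This takes at most $n$ steps and gives a perfect matching $M'$.

Consider a passage $x\to o_\ell\to y'$ in the original digraph $\cH(M,Z)$. The components of $M'$ containing $x$ and $y'$ both use $\ell$. So they are the same cycle, or both are stems. In either case, if $x$ is accessible in $\D+M'+Z$, then so is $y'$. Following the paths of $\cH(M,Z)$, we find that all states are accessible in $\D+M'+Z$. By Proposition~\ref{prop:lin}, $(M'\cap E_I)\cup Z$ is feasible.
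\end{proof}

For each $\ell$, let $s_\ell$ minimize $a_\ell$ over $X$, and let $s'_\ell$ minimize $a_\ell$ over the states outside the subsystem of $s_\ell$. Let $X^\circ$ be the set of these at most $2r$ \emph{cheapest senders}. For a state $y$, put $s(\ell,y)=s'_\ell$ if $y$ is in the subsystem of $s_\ell$, and $s(\ell,y)=s_\ell$ otherwise.

Then $s(\ell,y)$ minimizes $a_\ell$ outside the subsystem of $y$. Hence for each $N\in\N$ we can fix a labelled interconnection $e_N$ with tail in $X^\circ$, head in $N$ and charge $\mu(N)$.

\begin{defn}
A backbone is a plan $(M_0,Z_0)$ with $M_0\subseteq E_I$ and $|M_0|+|Z_0|\le8r$, such that all its hubs, all states of $X^\circ$ and all heads of $Z_0$ are accessible in $\cH(M_0,Z_0)$.
\end{defn}

\begin{lem}\label{lem:back}
There are a complete plan $(M,Z)$ of cost $c^\star$ and a backbone $(M_0,Z_0)$ such that $M_0\subseteq M$ and $Z_0\subseteq Z$ as labelled sets, and $M_0$ uses every channel used by $M$.
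\end{lem}
\begin{proof}
Take a complete plan $(M,Z)$ of cost $c^\star$. All vertices of $\cH(M,Z)$ are accessible, so this digraph has a spanning forest $T$ directed away from the inputs. Discarding the edges of $Z\setminus T$, we may assume that $Z\subseteq T$. Call an edge of $Z$ \emph{irregular} if its tail is not in $X^\circ$. Among all such triples $(M,Z,T)$, choose one with the fewest irregular edges. We first show that there are at most $4r$ of them.

Let $(x,y)$ be irregular with label $\ell$, and let $s=s(\ell,y)$. Then $(x,y)$ lies on the path of $T$ from an input to $s$. Otherwise we could replace it, in $Z$ and in $T$, by $(s,y)$ with label $\ell$. This would keep $T$ a spanning forest, would not raise the cost, and would remove an irregular edge.

Group the irregular edges by the pair $(\ell,s)$. There are at most $2r$ groups, and the edges of a group lie on one path of $T$. Suppose that $(x_1,y_1)$ precedes $(x_2,y_2)$ in a group. We claim that $x_1$ and $y_2$ lie in the same subsystem.

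If they do not, replace the two edges by $(x_1,y_2)$ and $(s,y_1)$, both labelled $\ell$. The path to $x_1$ and the path from $y_2$ to $s$ are untouched. So $y_2$, $s$ and $y_1$ are still reached from an input, and $T$ remains a spanning forest. The cost changes by $a_\ell(s)-a_\ell(x_2)\le0$, and there is one irregular edge fewer. This contradiction proves the claim.

If a group contained $(x_1,y_1)$, $(x_2,y_2)$, $(x_3,y_3)$ in this order, the claim would place $y_2,x_1,y_3,x_2$ in one subsystem. This is impossible, since $(x_2,y_2)$ is an interconnection. So each group has at most two edges, as required.

Now let $Q$ consist of the hubs, the states of $X^\circ$ and the tails of irregular edges. Then $|Q|\le7r$. Let $T_0$ be the union of the paths of $T$ from the inputs to $Q$. Call an edge of $T_0$ \emph{special} if it belongs to $Z$ or leaves a hub. Every special edge has its tail in $Q$.

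Given a special edge $e$, choose a vertex $v\in Q$ at or below the head of $e$ and nearest to that head. Then $e$ is the last special edge on the path to $v$, because a later one would have a nearer tail in $Q$. Thus $v$ determines $e$, and there are at most $7r$ special edges. In addition, at most $r$ edges of $T_0$ enter hubs.

Put $Z_0=Z\cap T_0$. Each edge at a hub comes from one interconnection of $M$. Let $M_0$ consist of the interconnections that contribute an edge to $T_0$. Then $|M_0|+|Z_0|\le8r$ and $T_0\subseteq\cH(M_0,Z_0)$. The forest $T_0$ reaches every hub of $\cH(M,Z)$, every state of $X^\circ$ and every head of $Z_0$. This proves the lemma.
\end{proof}

\begin{algorithm}[t]
\caption{Exact selection with $r$ channels}\label{alg}
\begin{algorithmic}[1]
\For{every backbone $(M_0,Z_0)$}
\State Let $\Lambda$ be the set of channels used by $M_0$
\State Define $c'$ by restricting the minimum in \eqref{eq:chan} to $\Lambda$ (an empty minimum is $\infty$)
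\State Set $\pi=\mu$ on $\N(Z_0)$ and $\pi=0$ elsewhere
\State Find $M\supseteq M_0$ by Lemma~\ref{lem:flow}; if there is none, go to the next backbone
\State Give each interconnection of $M\setminus M_0$ its best label in $\Lambda$
\State Record $(M,Z)$, where $Z=Z_0\cup\{e_N:N\in\N(M\cup Z_0)\}$
\EndFor
\State Convert the cheapest recorded plan by Lemma~\ref{lem:merge} and return the resulting set
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} tries all backbones and completes each one by a flow computation. We can now prove the main result.

\begin{theorem}\label{th:main}
Let the subsystems, the input matrix and the costs $a,b$ be arbitrary, and let the transmission costs be given by $r$ channels. Then Algorithm~\ref{alg} returns an optimal solution of Problem~\ref{prob}. It runs in time $(2rn^2+1)^{8r}$ times a polynomial in the input size, which is polynomial for every fixed $r$.
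\end{theorem}
\begin{proof}
\textbf{Step (i): every recorded plan is complete.} The digraph $\cH(M,Z)$ contains $\cH(M_0,Z_0)$ and has the same hubs. So all its hubs are accessible, and hence so are the heads of all interconnections of $M$. The heads of $Z_0$ are accessible by the definition of a backbone. The heads of the added edges $e_N$ are accessible because their tails lie in $X^\circ$. Every member of $\N$ contains one of these heads.

\textbf{Step (ii): some recorded plan costs at most $c^\star$.} Take the plan $(M,Z)$ and the backbone $(M_0,Z_0)$ of Lemma~\ref{lem:back}. The plan recorded for this backbone has the cost of $(M_0,Z_0)$ plus the minimum of \eqref{eq:flow}. We bound that minimum by evaluating \eqref{eq:flow} at $M$.

All labels of $M$ lie in $\Lambda$, so the first term is at most the charge of $M\setminus M_0$. The second term is the sum of $\mu(N)$ over $\N(M\cup Z_0)$. Since $(M,Z)$ is complete, each such $N$ is entered by an edge of $Z\setminus Z_0$. So the second term is at most the charge of $Z\setminus Z_0$, and the recorded plan costs at most $c^\star$.

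By Lemma~\ref{lem:merge}, the output is optimal. To list the backbones, fill $8r$ slots, each either empty or holding a labelled interconnection assigned to $M_0$ or to $Z_0$. This gives at most $(2rn^2+1)^{8r}$ candidates. Each needs a graph search and at most one flow computation.
\end{proof}

\subsection{Unit Costs and Unconstrained Neighbours}
Let $c\equiv1$. In this case no enumeration is needed, and there is a formula for $c^\star$.

Introduce a new tail $z_N$ for each $N\in\N$, and let $E^+$ consist of $E$ and all edges $(z_N,y)$ with $y\in N$. For $1\le i\le k$, define weights on $E^+$ by
\[
w_i(e)=\begin{cases}
2,& e\in E \text{ and its head is in } X_i,\\
0,& \text{the tail of } e \text{ is in } X\setminus X_i,\\
1,& \text{otherwise.}
\end{cases}
\]
With maxima taken over all matchings $W\subseteq E^+$, put
\[
\beta_0=n-\max_W|W|,\qquad \beta_i=2n_i-\max_W w_i(W).
\]

For a matching $W\subseteq E^+$, let $h_i$ count the states of $X_i$ that are not heads of $W\cap E$. Let $t_i$ count the states of $X_i$ that are not tails of $W$. An edge with tail in $X_i$ has its head in $X_i$, so $h_i\le t_i$. Define
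\[
\phi(W)=q+n-|W|,\qquad g_i(W)=h_i-\sum_{j\ne i}t_j .
\]
We call $W$ \emph{balanced} if $g_i(W)\le0$ for all $i$. Counting the contribution of each edge gives $\phi(W)+g_i(W)=q+2n_i-w_i(W)$. Therefore
\begin{equation}\label{eq:min}
\min_W\phi=q+\beta_0,\qquad \min_W(\phi+g_i)=q+\beta_i .
\end{equation}

\begin{lem}\label{lem:real}
From a balanced matching $W$, a feasible set of size at most $\phi(W)$ can be built in linear time.
\end{lem}
\begin{proof}
Let $h=\max_i h_i$. For every $i$ we have $h\le\sum_{j\ne i}t_j$. This is the balance condition if $h_i=h$; otherwise it follows from $h=h_j\le t_j$ for some $j\ne i$.

List the states that are not tails of $W$ around a circle, grouped by subsystem. For each $i$, move the last $h_i$ positions of group $i$ forward by $h$ places. They land outside group $i$, and all resulting positions are distinct. Join the states in these positions to the $h_i$ states of $X_i$ that are not heads of $W\cap E$.

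This extends $W\cap E$ to a perfect matching $M$ with $n-|W\cap E|$ interconnections. If $z_N$ is a tail of $W$, then $N\notin\N(M)$. Hence $\Phi(M)\le\phi(W)$.

If $M$ has no stem, choose an input edge $(u,y)$ and use it in place of the edge of $M$ entering $y$. Since $y$ lies in no member of $\N$, $\Phi$ does not increase.

Let $x$ be the last state of a stem. Any mixed cycle has an interconnection $(x',y')$ with $y'$ outside the subsystem of $x$. Replacing it by $(x,y')$ absorbs the cycle into the stem, which now ends at $x'$, and leaves $\Phi$ unchanged. Do this for all mixed cycles. Then every member of $\N\setminus\N(M)$ is accessible.

Finally, take an accessible state, say in $X_i$, and join it to each member of $\N(M)$ outside $X_i$. All states outside $X_i$ are now accessible. Join one of them to each member of $\N(M)$ inside $X_i$. We have used $\Phi(M)$ interconnections, and Proposition~\ref{prop:lin} applies.
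\end{proof}

The symmetric difference of two matchings $W,W'\subseteq E^+$ splits into alternating paths and cycles, which we call \emph{pieces}. Switching any set of pieces in $W$ gives a matching. The changes $\Delta\phi$ and $\Delta g_i$ caused by the individual pieces add up.

\begin{lem}\label{lem:piece}
Every piece satisfies $|\Delta\phi|\le1$ and $|\Delta g_i|\le1$.
\end{lem}
\begin{proof}
A piece changes $|W|$ by at most one. Up to a constant, $g_i$ is the number of covered tails in $(X\setminus X_i)\cup\{z_N:N\subseteq X_i\}$ minus the number of covered heads in $X_i$. Switching a cycle changes neither count, and switching a path affects only its two ends. If the ends are on the same side, one becomes covered and the other uncovered. If they are on opposite sides, both become covered or both uncovered. In either case, if both ends affect $g_i$, their effects cancel.
\end{proof}

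\begin{theorem}\label{th:formula}
If $c\equiv1$, then for arbitrary subsystems and inputs
\[
c^\star=q+\max\{\beta_0,\beta_1,\dots,\beta_k\}.
\]
An optimal set can be found in time $O(\sqrt{n+m}\,(n+m+|E|))$.
\end{theorem}
\begin{proof}
\textbf{Step (i): lower bound.} Let $F$ be optimal and let $M\subseteq E\cup F$ be a perfect matching. For each $N\in\N\setminus\N(M)$, choose a head $y\in N$ of an interconnection of $M$, and add $(z_N,y)$ to $M\cap E$. The resulting matching $W$ has $\phi(W)=\Phi(M)\le c^\star$.

The $h_i$ interconnections of $M$ entering $X_i$ have distinct tails outside $X_i$, none of them a tail of $W$. So $W$ is balanced. By \eqref{eq:min}, $q+\beta_i\le\phi(W)\le c^\star$ for $0\le i\le k$.

\textbf{Step (ii): upper bound.} By Lemma~\ref{lem:real}, it suffices to find a balanced matching with $\phi\le q+\max_i\beta_i$. Let $W_0$ be a maximum matching of $E^+$. If it is balanced, we are done. Otherwise fix $i$ with $g_i(W_0)>0$, write $g=g_i$, and let $W_1$ maximize $w_i$. Any matching with $g=0$ is balanced, since then $h_j\le t_j\le h_i\le t_i$ for $j\ne i$.

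(a) Suppose that $g(W_1)>0$. Let $W_2$ be a maximum matching among the edges of $E$ with head in $X_i$. It minimizes $h_i$ and maximizes every $t_j$ with $j\ne i$. A balanced matching exists by Step (i), so $g(W_2)\le0$. By Lemma~\ref{lem:piece}, at least $g(W_1)$ pieces of $W_1\triangle W_2$ have $\Delta g=-1$. Switch exactly that many in $W_1$. The result has $g=0$ and $\phi\le\phi(W_1)+g(W_1)=q+\beta_i$.

(b) Suppose that $g(W_1)\le0$. Consider the pieces of $W_0\triangle W_1$, switched in $W_0$. Optimality of $W_0$ gives $\Delta\phi\ge0$. Optimality of $W_1$ gives $\Delta\phi+\Delta g\le0$, because a piece can be switched back in $W_1$. So $(\Delta\phi,\Delta g)$ is $(0,0)$, $(0,-1)$ or $(1,-1)$.

Switch $g(W_0)$ pieces with $\Delta g=-1$, taking those of type $(0,-1)$ first. The result has $g=0$. If no piece of type $(1,-1)$ was used, then $\phi=q+\beta_0$. Otherwise the unswitched pieces do not affect $\phi+g$, and $\phi=\phi(W_1)+g(W_1)=q+\beta_i$.

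Apart from work of linear size, we computed only $W_0$, $W_1$ and $W_2$. Proposition~\ref{prop:alg}(a) gives the running time.
\end{proof}

\subsection{Unit Costs and Constrained Neighbours}
We now turn to the problem of \cite{MCJ}, where $a=b=0$ and $\gamma_{ij}\in\{1,\infty\}$. The \emph{neighbour digraph} has vertices $1,\dots,k$ and an edge $(i,j)$, $i\ne j$, whenever $\gamma_{ij}=1$. Let $\kappa\ge2$ be the length of its shortest directed cycle, with $\kappa=\infty$ if it is acyclic.

\begin{theorem}\label{th:approx}
If $a=b=0$ and $\gamma_{ij}\in\{1,\infty\}$, then a feasible set of size at most $(1+1/\kappa)c^\star\le\frac32c^\star$ can be found in polynomial time.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:flow} with $c'=c$, $\pi=\mu$ and $M_0=\emptyset$ to find a perfect matching $M$ minimizing $\Phi$. By Lemma~\ref{lem:lb}, $c(M)+|\N(M)|\le c^\star$. A mixed cycle of $M$ traces a closed walk in the neighbour digraph, so it has at least $\kappa$ interconnections. Hence $M$ has at most $c(M)/\kappa$ mixed cycles.

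Call these cycles and the members of $\N(M)$ \emph{units}. Each unit is strongly connected in $\D+M$. Start with $F=M\cap E_I$, and suppose that some state is inaccessible in $\D+F$. Since a feasible set exists, there is an interconnection $(x,y)$ of cost one with $x$ accessible and $y$ inaccessible. Let $y\in X_j$. Then $y$ is reachable in $\D$ from some $N\in\N$ with $N\subseteq X_j$, and $N$ is inaccessible.

Either $N$ is a unit, or $N$ contains the head of an interconnection of $M$. In the second case that head is not on a stem, so it is on a mixed cycle. In both cases some $y'\in X_j$ belongs to an inaccessible unit. Add $(x,y')$, which also has cost one, to $F$. The whole unit becomes accessible.

Repeating this step makes all states accessible and adds at most one edge per unit. So $|F|\le c(M)+|\N(M)|+c(M)/\kappa\le(1+1/\kappa)c^\star$.
\end{proof}

\subsection{Arbitrary Transmission Costs}
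We show that the ratio $2$ cannot be improved in general. A \emph{colour network} with $R$ colours is an acyclic digraph with one source, one sink and a colour on each edge; parallel edges are allowed. A \emph{route} is a path from the source to the sink. We require that every route has exactly $R$ edges, every edge lies on a route, and every colour occurs on some edge.

\begin{lem}\label{lem:colour}
For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish colour networks in which some route shows all $R$ colours from those in which every route shows at most $\varepsilon R$ colours.
\end{lem}
\begin{proof}
Let $K=\lceil2/\varepsilon\rceil$ and $\delta=4^{-K}/2$. Choose $J$ with $(1-\delta)^J\le\varepsilon/2$. Take an instance of Proposition~\ref{prop:lc} with $\eta=1/(2K^2)$, and put $\Omega=L\times\{0,1\}^\Sigma$. For $\alpha\in\Sigma$, define
\[
C_{v,\alpha}=\begin{cases}
\{(e,z)\in\Omega: v\in e,\ z_{\psi_e(\alpha)}=0\},& v\in V_1,\\
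\{(e,z)\in\Omega: v\in e,\ z_{\alpha}=1\},& v\in V_2.
\end{cases}
\]
This set has $\deg(v)2^{|\Sigma|-1}$ elements, whatever $\alpha$ is.

\textbf{Step (i): a base network.} For each $v$, place $|\Sigma|$ directed paths in parallel. The path for $\alpha$ has one edge of each colour in $C_{v,\alpha}$. Connect these gadgets in series to obtain $G_1$. Routes of $G_1$ correspond to assignments, and each has $|\Omega|$ edges. Every colour $(e,z)$ occurs: on the $V_1$ side if $z=0$, and on the $V_2$ side otherwise. An assignment satisfying all edges gives a route that shows each colour once.

In a no-instance, any $K$ routes of $G_1$ together miss at least $\delta|\Omega|$ colours. To see this, let $f_1,\dots,f_K$ be the assignments. Using $f_p$ on $V_1$ and $f_{p'}$ on $V_2$ satisfies at most $\eta|L|$ edges, and there are $K^2$ pairs $(p,p')$. So for at least half of the edges $e=(v_1,v_2)$, the sets $\{\psi_e(f_p(v_1))\}_p$ and $\{f_p(v_2)\}_p$ are disjoint. For such an edge, a fraction at least $4^{-K}$ of the vectors $z$ equal $1$ on the first set and $0$ on the second. All these colours $(e,z)$ are missed.

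\textbf{Step (ii): amplification.} Let $G_0$ be a single edge with a single colour. Obtain $G_{j+1}$ from $G_j$ by replacing each edge of colour $\chi\in\Omega^j$ by a copy of $G_1$, in which each colour $\omega$ is renamed $(\chi,\omega)$. Then $G_j$ is a colour network with $|\Omega|^j$ colours and $(|\Sigma||\Omega|)^j$ edges. We output $G_J$, which has polynomial size. In a yes-instance, following the satisfying assignment in every copy shows all colours.

In a no-instance, let $\theta_j$ be the largest fraction of colours shown by a route of $G_j$. A route $P$ of $G_{j+1}$ consists of a route $P'$ of $G_j$ and one route of $G_1$ for each edge of $P'$. Suppose that $P'$ shows a fraction $\theta$ of the colours. It has as many edges as there are colours, so at most a fraction $1/K$ of the colours occur on it more than $K$ times.

Thus a fraction at least $\theta-1/K$ of the colours $\chi$ occur on $P'$ between $1$ and $K$ times. For each of them, Step (i) shows that $P$ misses at least $\delta|\Omega|$ colours of the form $(\chi,\omega)$. So $P$ shows a fraction at most $\theta-\delta(\theta-1/K)$ of the colours, and
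\[
\theta_{j+1}-1/K\le(1-\delta)(\theta_j-1/K).
\]
Since $\theta_0=1$, we obtain $\theta_J\le1/K+(1-\delta)^J\le\varepsilon$.
\end{proof}

\begin{theorem}\label{th:hard}
It is NP-hard to approximate Problem~\ref{prob} within any constant factor smaller than $2$. This holds even if $\bar A_i=[0]$ for all $i$, there is one input acting on one state, $a=b=0$, and $\gamma_{ij}\in\{0,1,\infty\}$.
\end{theorem}
\begin{proof}
Take a colour network with $R$ colours. Create states $s$ and $t$, states $e^-,e^+$ for each edge $e$, and states $y_\chi,y'_\chi$ for each colour $\chi$. Each state is a subsystem of its own, and the input $u$ acts on $s$. The following interconnections cost zero:
\begin{itemize}
\item both directions between $e^-$ and $e^+$;
\item both directions between $y_\chi$ and $y'_\chi$;
\item both directions between $y_\chi$ and $e^-$, if $e$ has colour $\chi$;
\item $(e^+,t)$, if $e$ enters the sink.
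\end{itemize}
The following cost one:
\begin{itemize}
\item $(s,e^-)$, if $e$ leaves the source;
\item $(d^+,e^-)$, if $e$ starts where $d$ ends.
\end{itemize}
All others cost $\infty$. Let $Y_\chi$ consist of $y_\chi$, $y'_\chi$ and the states $e^\pm$ of the edges of colour $\chi$. It is strongly connected by interconnections of cost zero. Every interconnection of finite cost entering it from outside costs one.

A route $e_1,\dots,e_R$ gives a stem $u,s,e_1^-,e_1^+,\dots,e_R^-,e_R^+,t$ of cost $R$. The remaining states are covered by the cycles on $\{e^-,e^+\}$ and $\{y_\chi,y'_\chi\}$, which cost zero. Every $Y_\chi$ is met by the stem of some route, so a feasible set always exists. If one route shows all colours, then its stem together with the interconnections of cost zero makes all states accessible. In that case $c^\star\le R$.

Now suppose that every route shows at most $\varepsilon R$ colours. Let $F$ be feasible and let $M\subseteq E\cup F$ be a perfect matching. The only available tail for $y'_\chi$ is $y_\chi$, so $M$ has no edge $(y_\chi,e^-)$. The edge of $M$ entering $t$ comes from some $e^+$, where $e$ enters the sink. The edge of $M$ entering $e^-$ therefore comes neither from $e^+$ nor from any $y_\chi$. So it costs one, and it comes from $s$ or from $d^+$ for an edge $d$ that ends where $e$ starts.

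In the latter case, repeat the argument with $d$. The network is acyclic, so this process ends at $s$. We obtain a route and $R$ edges of $F$ of cost one, whose heads lie in the sets $Y_\chi$ for the colours $\chi$ of that route.

At least $(1-\varepsilon)R$ colours are not on the route. For each of them, accessibility forces a further edge of $F$ of cost one entering $Y_\chi$. Hence $c^\star\ge(2-\varepsilon)R$. Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:colour} completes the proof.
\end{proof}

\begin{rem}
Replacing every infinite cost by $2R$ preserves both bounds in this proof. So Theorem~\ref{th:hard} also holds with finite integer costs, when all interconnections are permitted as in \cite{MCB}.
\end{rem}

\section{Illustrative Examples and Special Cases}\label{sec:ex}
\subsection{Illustrative Examples}
The first example shows why Theorem~\ref{th:main} needs backbones. Take three scalar subsystems with zero state matrices and an input $u$ acting on $x_1$. Let $a(x_1)=1$ and let all other costs be zero, so that $r=1$. The matching $\{(u,x_1),(x_2,x_3),(x_3,x_2)\}$ has $\Phi=0$. However, every feasible set has an edge leaving $x_1$. The backbone $M_0=\{(x_1,x_2),(x_2,x_3)\}$, $Z_0=\emptyset$ gives the true optimum $c^\star=1$.

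The second example shows that the terms $\beta_1,\dots,\beta_k$ in Theorem~\ref{th:formula} are needed. Let $S_1$ have an actuated centre with edges to $p\ge3$ leaves, and let $S_2$ be a directed cycle on $p-1$ states. Then $q=1$, $\beta_0=p-1$, $\beta_1=2p-3$ and $\beta_2=-1$. So $c^\star=2p-2$, while $q+\beta_0=p$. Indeed, $p-1$ leaves must be matched from $S_2$. This uses all tails of $S_2$, so each state of $S_2$ needs an interconnection as well.

\subsection{Special Cases}
\subsubsection*{Structurally Identical Subsystems}
Let $c\equiv1$, and let $d_i$ be $n_i$ minus the size of a maximum matching inside $S_i$. Start from the union of these matchings and augment it to a maximum matching of $E^+$. Covered tails stay covered, so $h_i\le t_i=d_i$. If $d_i\le\sum_{j\ne i}d_j$ for every $i$, this matching is balanced and $c^\star=q+\beta_0$.

The condition holds for structurally identical subsystems, which explains why one index suffices in \cite{MCB}. For one input and subsystems of bounded order, Theorem~\ref{th:formula} takes time $O(n^{3/2})$, compared with the bound $O(n^3)$ given there.

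\subsubsection*{Restricted Ports}
If $\gamma_{ij}$ is constant, then $r=1$. So Problem~\ref{prob} is polynomial for arbitrary sending and receiving costs. This includes states that cannot be measured, $a(x)=\infty$, and states that cannot be driven, $b(y)=\infty$.

\subsubsection*{Few Classes of Subsystems}
Suppose that the subsystems fall into $r$ classes, and that $\gamma_{ij}$, possibly infinite, depends only on the classes of $S_i$ and $S_j$. One channel for each sending class gives \eqref{eq:chan}. Thus the NP-hard problem of \cite{MCJ} is polynomial, even with costs, for any fixed number of classes. Subsystems in a class need not have the same pattern or order.

\section{Conclusion}\label{sec:con}
We solved the minimum cost interconnection problem exactly, for arbitrary subsystems and inputs, when the costs have the form \eqref{eq:cost} with a fixed number of given channels (Theorem~\ref{th:main}). For unit costs, we obtained a formula for the optimum with unconstrained neighbours (Theorem~\ref{th:formula}) and a $3/2$-approximation with arbitrary neighbour sets (Theorem~\ref{th:approx}). For unrestricted transmission costs, the ratio $2$ of \cite{ZZ} is the best possible constant unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:hard}). Transposing the matrices gives the corresponding results for structural observability.

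The exponent in Theorem~\ref{th:main} is large and grows with $r$, and we have not shown that this is necessary. We also do not claim that the ratio $3/2$ is optimal.

\begin{thebibliography}{99}
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, 1974.
\bibitem{MCB} S. Moothedath, P. Chaporkar and M. N. Belur, ``Optimal selection of interconnections in composite systems for structural controllability,'' arXiv:1711.05975, 2017.
\bibitem{MCJ} S. Moothedath, P. Chaporkar and A. Joshi, ``Optimal network topology design in composite systems with constrained neighbors for structural controllability,'' arXiv:1810.07222, 2018.
\bibitem{DW} E. J. Davison and S. H. Wang, ``New results on the controllability and observability of general composite systems,'' \emph{IEEE Trans. Autom. Control}, vol.~20, 1975.
\bibitem{Ols} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
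\bibitem{MCB2} S. Moothedath, P. Chaporkar and M. N. Belur, ``Optimal selection of essential interconnections for structural controllability in heterogeneous subsystems,'' \emph{Automatica}, vol.~103, 2019.
\bibitem{CPPP} X. Chen, S. Pequito, G. J. Pappas and V. M. Preciado, ``Minimal edge addition for network controllability,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, 2019.
\bibitem{ZZ0} Y. Zhang and T. Zhou, ``On the edge insertion/deletion and controllability distance of linear structural systems,'' in \emph{Proc. IEEE CDC}, 2017.
\bibitem{ZZ} Y. Zhang and T. Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.
\bibitem{PKA} S. Pequito, S. Kar and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, 2016.
\bibitem{GG} P. C. Gilmore and R. E. Gomory, ``Sequencing a one state-variable machine: A solvable case of the traveling salesman problem,'' \emph{Oper. Res.}, vol.~12, 1964.
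\bibitem{Bar} A. Barvinok, S. P. Fekete, D. S. Johnson, A. Tamir, G. J. Woeginger and R. Woodroofe, ``The geometric maximum traveling salesman problem,'' \emph{J. ACM}, vol.~50, 2003.
\bibitem{LY} C. Lund and M. Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM}, vol.~41, 1994.
\bibitem{Fei} U. Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{HK} E. Halperin and R. Krauthgamer, ``Polylogarithmic inapproximability,'' in \emph{Proc. ACM STOC}, 2003.
\bibitem{CRSVZ} C. Chekuri, L. Rohwedder, N. Singer, J. Vondr\'ak and R. Zenklusen, ``Submodular maximization over bipartite perfect matchings and matroid intersection bases,'' arXiv:2609.21696, 2026.
\bibitem{SP} R. W. Shields and J. B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, 1976.
\bibitem{HopK} J. E. Hopcroft and R. M. Karp, ``An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs,'' \emph{SIAM J. Comput.}, vol.~2, 1973.
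\bibitem{KLST} M.-Y. Kao, T.-W. Lam, W.-K. Sung and H.-F. Ting, ``A decomposition theorem for maximum weight bipartite matchings,'' \emph{SIAM J. Comput.}, vol.~31, 2001.
\bibitem{Tar} \'E. Tardos, ``A strongly polynomial minimum cost circulation algorithm,'' \emph{Combinatorica}, vol.~5, 1985.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{Raz} R. Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.}, vol.~27, 1998.
\end{thebibliography}
\end{document}
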